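# Sequential Maximization by Duels: What Three Interviews Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar, Orlitsky and Pichapati showed that linearly many noisy duels suffice to find a near-best one of $n$ randomly ordered candidates, while only one candidate is kept waiting. The waiting candidate, however, may attend $n-1$ interviews. We ask what it costs to limit everyone to $d$ interviews when $m$ candidates may wait.

Under strong stochastic transitivity alone, with $m=1$, some candidate must attend $\Omega(n)$ interviews. We therefore turn to score models with a known link and bounded scores, such as Bradley–Terry and Thurstone. For adversarial arrival order, fixed $m$, $d\ge3$, and error probability below a constant depending on $m$, finding an $\epsilon$-maximum takes
$$\frac{n}{\epsilon^2}\left(1+\frac{n^{1/(2^m-1)}}{d^2}\right)$$
comparisons, up to a logarithmic factor. Three interviews thus cost $n^2, n^{4/3}, n^{8/7},\dots$ as the buffer grows. In random order the quadratic bound for $m=1$ persists when $\epsilon$ is below a small multiple of $1/\sqrt{n\log n}$, but $m=2$ and four interviews already give nearly linear cost.

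## 1. Introduction

Selecting a nearly best alternative from noisy evidence is a basic task of pure exploration. Among $n$ candidates, finding one within $\epsilon$ of the best with probability $1-\delta$ takes $\Theta(\frac{n}{\epsilon^2}\log\frac1\delta)$ queries (Mannor & Tsitsiklis, 2004; Even-Dar et al., 2006). The same number of pairwise comparisons suffices under strong stochastic transitivity (Falahatgar et al., 2017).

These algorithms call candidates back many times. Falahatgar et al. (2020) showed that when candidates arrive in random order and answer questions individually, the optimal cost is attainable with one interview each. Jin et al. (2021) removed the assumption on the order, with the cost measured in expectation.

Falahatgar et al. (2020) also gave a linear-cost algorithm for *duels*, where an interview compares two candidates. There the burden is uneven. Each newcomer meets the candidate in a one-place buffer, so a strong early arrival sits through almost every interview. The same holds for the streaming comparison algorithm of Assadi & Wang (2020).

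We show how far this feature can be improved, and at what price in comparisons.

### 1.1. Duels with few interviews in adversarial order

Candidates $1,\dots,n$ are named by their arrival times. When one arrives, at most $m$ earlier candidates may be waiting in the *buffer*. A dismissed candidate never returns. An *interview* is a session of one or more comparisons between two candidates who are present. Candidate $i$ wins each comparison with $j$ independently with probability $p_{i,j}=\frac12+\tilde p_{i,j}$.

An *$(m,d)$-algorithm* has a buffer of size $m$ and gives nobody more than $d$ interviews. It may be adaptive and randomized. It knows $n$, keeps unlimited notes, and may output a dismissed candidate. It has *budget* $Q$ if it never makes more than $Q$ comparisons. An algorithm that with probability $1-\delta$ both succeeds and uses at most $Q$ comparisons can be put in this form by stopping it.

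We consider two assumptions on the preferences.

* **Strong stochastic transitivity (SST).** For some ordering $\succ$, $i\succ j$ implies $\tilde p_{i,j}\ge0$, and $i\succ j\succ k$ implies $\tilde p_{i,k}\ge\max(\tilde p_{i,j},\tilde p_{j,k})$. Candidate $i$ is an *$\epsilon$-maximum* if $\tilde p_{i,j}\ge-\epsilon$ for all $j$.
* **Score models.** Here $p_{i,j}=F(v_i-v_j)$ for unknown scores $v\in[0,1]^n$. The known link $F:[-1,1]\to(0,1)$ is twice continuously differentiable, with $F'>0$ and $F(x)+F(-x)=1$. Candidate $i$ is an *$\epsilon$-maximum* if $v_i\ge\max_j v_j-\epsilon$.

Score models include the Bradley–Terry and Thurstone models. They satisfy SST, and for them the two notions of $\epsilon$-maximum agree up to a constant factor in $\epsilon$.

An algorithm is *correct in adversarial order* if it outputs an $\epsilon$-maximum with probability at least $1-\delta$ for every instance and order fixed in advance. Throughout, $n\ge2$, $\epsilon\le1/16$ and $\delta\le1/4$. Unspecified constants depend only on $F$. We write
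$$\alpha_m=\frac1{2^m-1}.$$

**Questions** a) Can every candidate be limited to a few interviews? b) If so, how many comparisons are needed, and how much does a larger buffer help?

**Results** Under SST alone, $d\ge n/(16m)-1$ whatever the budget (Proposition 2). In score models three interviews suffice. For $d\ge3$, Theorems 3 and 8 bound the least budget $Q^*$ by
$$\frac{c}{m^{9}}\cdot\frac n{\epsilon^2}\Big(1+\frac{n^{\alpha_m}}{d^2}\Big)\ln\frac1\delta\;\le\;Q^*\;\le\;Cm^2\cdot\frac n{\epsilon^2}\Big(1+\frac{n^{\alpha_m}}{d^2}\Big)\ln\frac n\delta .$$
The lower bound assumes $\delta\le e^{-1200m^3}$; this constant is not optimized. For fixed $m$ the two sides differ by a factor $O(\log n)$, and by a constant factor if also $\delta\le1/n$. For constant $d\ge3$ and $\delta=1/n$, the buffer needed for nearly linear cost has size $(1+o(1))\log_2\log_2n$ (Corollary 9).

### 1.2. Duels with few interviews in random order

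An algorithm is *correct in random order* if, for every set of candidates, it succeeds with probability at least $1-\delta$ when they arrive in uniformly random order. The dueling setting of Falahatgar et al. (2020) has random order, SST, and $m=1$. Their algorithm does not know $n$ and outputs the buffer candidate, so lower bounds in our more permissive model apply to it.

**Questions** a) Can the load on their buffer candidate be reduced? b) Does random order change the trade-off of Section 1.1?

**Results** In their setting $d\ge(n-1)/8$ whatever the budget (Proposition 11). In score models with $m=1$, $d\le n/400$ and $\epsilon\le c/\sqrt{n\ln n}$, the budget must be $\Omega(\frac{n^2}{d^2\epsilon^2}\ln\frac1\delta)$ for every $\delta\le1/4$ (Theorem 12). A second buffer place changes the answer: in score models a $(2,4)$-algorithm has budget $O(\frac n{\epsilon^2}\ln^3\frac n\delta)$ (Theorem 14). In adversarial order, for small constant $\delta$, the same resources require $\Omega(n^{4/3}/\epsilon^2)$ comparisons.

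**Related Work** Afshani et al. (2019) bound the number of comparisons per element, which they call fragile complexity. Their comparisons are noiseless and memory is unrestricted.

For a comparison graph fixed in advance, Shah et al. (2016) relate score estimation to the graph Laplacian, and Hendrickx et al. (2019) and Chen (2023) relate it to electrical resistance. We borrow that viewpoint. Our lower bounds must also handle a graph chosen adaptively, by an algorithm that needs only one good candidate. The squaring recursion behind $\alpha_m$ is familiar from parallel maximum finding (Valiant, 1975). Our change of measure adapts the two-sided deformation argument of Pfister (1981).

To our knowledge, no superlinear lower bound was previously known for sequential maximization in score models.

**Outline** Section 2 treats adversarial order and Section 3 random order. Section 4 lists what remains open. All proofs are in the Appendix.

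## 2. Adversarial Order

### 2.1. Preliminaries

A *transcript* $\tau$ lists the comparisons made, their outcomes, and the output. Its *interview graph* joins every two candidates who met. Let $e(u)$ be the largest index among $u$ and its opponents. The *stay* of $u$ is $e(u)-u$, and $u$ *covers* position $t$ if $u<t\le e(u)$. A candidate who covers $t$ is in the buffer when $t$ arrives. Hence
$$\text{each position is covered at most $m$ times, and the stays sum to at most $mn$.}\tag{1}$$

In a score model, differences can be estimated along paths. Fix a twice continuously differentiable extension $\Psi$ of $F^{-1}$ to $[0,1]$. If $i$ wins a fraction $\hat p$ of an interview with $j$, estimate $v_i-v_j$ by $\Psi(\hat p)$. Along a path, add these estimates.

**Lemma 1.** *There is a constant $C_F$ with the following property. Let $\gamma\le1\le\lambda$. If the interviews on a fixed path have fixed lengths $N_1,N_2,\dots$ with $\sum_i1/N_i\le\gamma^2/(C_F\lambda)$, then the path estimate has error at most $\gamma$ with probability at least $1-2e^{-\lambda}$.*

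### 2.2. SST alone is not enough

Under SST, the outcomes along a path may say nothing about a duel between its endpoints.

**Proposition 2.** *Every $(m,d)$-algorithm that is correct in adversarial order for all SST models has $d\ge n/(16m)-1$.*

The rest of this section concerns score models.

### 2.3. Algorithm COMB

The simplest schedule compares each candidate with the next. Errors accumulate over $n$ interviews, so each needs about $n/\epsilon^2$ comparisons and the total is quadratic.

A second buffer place allows a comb: a *spine* of about $n^{2/3}$ candidates, each carrying a path of about $n^{1/3}$ others. The spine and the paths then each cost about $n^{4/3}/\epsilon^2$. COMB iterates this construction. Set
$$K_0=\Big\lceil\frac{n^{\alpha_m}}{(d-2)^2}\Big\rceil,\qquad N=\Big\lceil\frac{8mC_F}{\epsilon^2}\ln\frac{2n}\delta\Big\rceil,\qquad k_0=z_0=1,$$
$$k_j=K_0\big(1+(d-2)z_{j-1}\big),\qquad z_j=k_j\big(1+(d-2)z_{j-1}\big).$$
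A complete comb of level $j$ has $k_j$ spine candidates and $z_j$ candidates in all.

**Algorithm 1** COMB

```
inputs: level j, parent candidate (absent at the top level)
for i = 1 to k_j do
    admit the next candidate c (if there is none, end all calls)
    if i = 1 then
        compare c with the parent, if any, N times
    else
        compare c with u, k_j·N times, and dismiss u
    u ← c
    if j ≥ 1 then call COMB(j−1, u), d−2 times in succession
dismiss u
```

We run COMB at level $m$. The interview graph is a tree. We estimate each $v_c-v_1$ along it and output the candidate with the largest estimate.

**Theorem 3.** *For score models, $m\ge1$ and $d\ge3$, COMB is an $(m,d)$-algorithm that is correct in adversarial order and has budget $O\big(m^2\frac n{\epsilon^2}(1+\frac{n^{\alpha_m}}{d^2})\ln\frac n\delta\big)$.*

### 2.4. Lower bound

COMB fixes its schedule in advance and uses only a tree. We show that, for small $\delta$, neither adaptivity nor cycles improve its exponent.

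**Proof Sketch** We examine windows of consecutive candidates at $m+1$ scales. With only $m$ buffer places, the algorithm leaves many windows poorly connected at some scale. In such a window one can add a bump to the scores that creates a new best candidate and barely changes the likelihood of the transcript.

The bump must be flat wherever the algorithm measured across long distances, so it depends on the transcript. The instance, however, must be fixed in advance. We resolve this by drawing the scores as a sum of small bounded random walks, one per window. Every admissible bump is then a moderate shift of one walk's increments. Shifting in both directions cancels the first-order terms of the log-likelihood, which is what allows the shift to depend on the transcript.

**Formal Proof** Let $P_v(\tau)$ be the probability of transcript $\tau$ under scores $v$, and let $\varphi$ be the standard Gaussian density in any dimension. Put $L=\ln\frac1\delta$ and $\kappa=\max(1,\max|(\ln F)''|)$. The *energy* of $g\in\mathbb R^n$ is
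$$E_\tau(g)=\sum_{\text{comparisons }(i,j)\text{ in }\tau}\big(g(i)-g(j)\big)^2,$$
where repeated comparisons are counted repeatedly.

**Lemma 4.** *If $v\pm g\in[0,1]^n$, then for all $\tau,\xi,x$,*
$$\varphi(\xi)P_v(\tau)\le e^{(\|x\|^2+\kappa E_\tau(g))/2}\sqrt{\varphi(\xi+x)P_{v+g}(\tau)}\,\sqrt{\varphi(\xi-x)P_{v-g}(\tau)}.$$
*The inequality also holds with $\|x\|^2$ and the factors $\varphi$ deleted.*

The standard linear lower bound is a quick consequence.

**Lemma 5.** *For $\delta\le4^{-4}$, every algorithm that is correct in adversarial order has budget $Q\ge nL/(64\kappa\epsilon^2)$.*

Now fix a correct $(m,d)$-algorithm with budget $Q>0$, and define
$$h=6\epsilon,\qquad A=64m^2,\qquad K=\Big\lceil\frac{2^{12}\kappa m^3h^2Q}{nL}\Big\rceil,$$
$$\ell_0=1,\qquad r_j=Ad\,\ell_{j-1},\qquad \ell_j=Kr_j^2\qquad(j\ge1).$$
Then $\ell_j=(KA^2d^2)^{2^j-1}$. For $0\le j\le m$, cut the first $\ell_m\lfloor n/\ell_m\rfloor$ positions into consecutive *level-$j$ windows* of length $\ell_j$. These partitions are nested.

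A level-$j$ window $W$ is *weak* in $\tau$ if it does not contain the output and there is a function $g$, zero outside $W$, such that

1. $0\le g\le h$ and $\max g=h$;
2. $\kappa E_\tau(g)\le L/2$;
3. if $j\ge1$, then $\sum_{t\in W}(g(t)-g(t-1))^2\le16mh^2/\ell_j$, with $g(0)=0$.

The next lemma is purely combinatorial.

**Lemma 6.** *If $n\ge A\ell_m$, then in every transcript at least $n/2$ positions lie in a weak window.*

On the other hand, a correct algorithm can rarely leave a window weak.

**Lemma 7.** *There is a distribution of scores under which each window is weak with probability at most $\frac43e^{288m^3}\delta^{1/4}$.*

For small $\delta$ the two lemmas force $n<A\ell_m$, which gives the main result.

**Theorem 8.** *Let $m,d\ge1$ and $\delta\le e^{-1200m^3}$. In any score model, every $(m,d)$-algorithm that is correct in adversarial order has budget*
$$\Omega\left(\frac1{m^{9}}\cdot\frac n{\epsilon^2}\Big(1+\frac{n^{\alpha_m}}{d^2}\Big)\ln\frac1\delta\right).$$

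**Corollary 9.** *Fix a score model, $d\ge3$ and $p>1$, and let $\delta=1/n$. The smallest buffer for which budget $n(\ln n)^p/\epsilon^2$ suffices in adversarial order has size $(1+o(1))\log_2\log_2n$.*

## 3. Random Order

### 3.1. A buffer of one

Both lower bounds in this subsection use *two-star instances*. Draw $n$ candidates independently from some population. Then replace those at a uniformly random pair of distinct positions $(a,a')$ by two fixed candidates, the *stars*. The resulting sequence is exchangeable, so guarantees for random order apply to it.

After meeting one star, the algorithm must keep interviewing in order to find the other. This pushes the two far apart in the interview graph.

**Lemma 10.** *For any $(1,d)$-algorithm on a two-star instance and any integer $D\ge0$, the probability that the stars are within distance $D$ in the interview graph is at most $2d(D+1)/(n-1)$.*

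Under SST, the stars may be indistinguishable unless they meet.

**Proposition 11.** *Every $(1,d)$-algorithm that is correct in random order for all SST models has $d\ge(n-1)/8$.*

In a score model they can be compared along a long path, at a cost quadratic in its length.

**Theorem 12.** *There is a constant $c>0$ such that for $d\le n/400$, $\epsilon\le c/\sqrt{n\ln n}$ and $\delta\le1/4$, every $(1,d)$-algorithm that is correct in random order for a score model has budget $\Omega\big(\frac{n^2}{d^2\epsilon^2}\ln\frac1\delta\big)$.*

In this range of $\epsilon$, nearly linear cost therefore requires about $\sqrt n$ interviews for some candidate, and COMB attains this.

### 3.2. A buffer of two

In random order, distant parts of the stream are statistically alike, so the population itself can serve as a common reference. The difficulty is that a widely spread population is a poor reference.

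Algorithm CALIBRATE uses a short prefix to choose a number $b$ with two properties. First, scores near the top-$1/b$ quantile vary by only about $\epsilon\sqrt b$, unless $b\ge\sqrt n$. Second, unless $b=1$, the quantiles drop by about the same amount just below it.

The second property lets a cheap path *select* the top $O(1/b)$ fraction of the candidates. We can then afford to join these by a spine whose interviews are about $b$ times longer. By the first property, averaging about $b$ local quantiles along the spine gives a reference accurate to $O(\epsilon)$.

The parameters are as follows. Let $\lambda=\lceil\ln(10n^3/\delta)\rceil$, $\gamma=\epsilon/20$, and $k=C_1\lambda$ for a large integer constant $C_1$. Let $b^*$ be the least power of $9$ that is at least $\sqrt n$, and let $n_0=4kb^*$. Write $N(\ell,\eta)=\lceil C_F\lambda\ell/\eta^2\rceil$.

Given $b$, a *block* consists of $B=4kb$ consecutive candidates, and $H=10b\lambda$. Cut the stream into $\lfloor n/B\rfloor$ blocks and a remainder. If there are fewer than $2H$ blocks, they form one *segment*. Otherwise group consecutive blocks into segments of $H$ to $2H-1$ blocks each. Append the remainder to the last segment.

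**Algorithm 2** CALIBRATE

1. For $2\le t\le\min(n,n_0)$, compare $t$ with $t-1$, $N(n_0,\gamma)$ times. The first $\min(n,n_0)$ candidates are all selected, and this path starts the spine. If $n\le n_0$, output the candidate with the largest estimate of $v_t-v_1$.
2. For $\beta=1,9,\dots,b^*$, let $\hat y_\beta$ be the $(n_0/\beta)$-th largest estimate of $v_t-v_1$. Let $b$ be the least $\beta<b^*$ with $\hat y_{9\beta}-\hat y_\beta\le\epsilon\sqrt\beta$. If there is none, let $b=b^*$.
3. For each $t>n_0$:
   * Compare $t$ with $t-1$, $N(B,\gamma\sqrt b)$ times. Along the path of consecutive candidates, estimate $v_u-v_t$ for the $B$ preceding candidates $u$.
   * If fewer than $2k$ of these estimates exceed $2\gamma\sqrt b$, select $t$. In that case extend the spine by a new interview of $N(120kH,\gamma)$ comparisons between $t$ and the previous selected candidate.
4. For each selected $c$ and each block of its segment, take the $k$-th largest spine estimate of $v_u-v_c$ over the selected $u$ in that block. Average over these blocks. Output the $c$ with the smallest average.

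If a step is undefined or the budget is exhausted, the algorithm outputs candidate 1.

The analysis uses the random order only through the next lemma. Rank the candidates from $1$ (best) to $n$, breaking ties before the order is drawn.

**Lemma 13.** *If $C_1$ is large enough, each instance of the following statements fails with probability at most $2e^{-\lambda}$.*

*(i) For an interval $I$ of positions and $k\le j\le|I|$, the $j$-th best candidate in $I$ has rank between $0.8\,jn/|I|$ and $1.25\,jn/|I|$.*

*(ii) For a fixed $b$, let $X_i$ be the $k$-th largest score in block $i$, and let $\bar X$ be the mean of all the $X_i$. For a segment $S$ with at least $H$ blocks, the mean $\bar X_S$ over its blocks satisfies $|\bar X_S-\bar X|\le(\max_iX_i-\min_iX_i)/\sqrt{20b}$.*

**Theorem 14.** *For score models, CALIBRATE is a $(2,4)$-algorithm that is correct in random order with budget $O\big(\frac n{\epsilon^2}\ln^3\frac n\delta\big)$.*

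## 4. Conclusion and Future Work

The linear load on the buffer candidate in the dueling algorithm of Falahatgar et al. (2020) is unavoidable under their assumptions. Score models allow the load to be spread. In adversarial order, for small error probability, the cost of spreading it is governed by the exponent $1/(2^m-1)$. In random order, two buffer places reduce the overhead to a polylogarithmic factor.

Three questions remain open. For constant $\delta$, Theorems 3 and 8 differ by a factor $\log n$. Theorem 8 needs $\delta$ small in terms of $m$, and we do not know the exponent at $\delta=1/4$ for $m\ge2$. Finally, both of our algorithms use the value of $n$.

## A. Adversarial Order

### A.1. Tools for Proofs

We use three standard facts.

* **Bounded differences** (McDiarmid, 1989). Suppose that changing the $i$-th of several independent variables changes $f$ by at most $c_i$. Then $\Pr(|f-\mathbb Ef|\ge t)\le2\exp(-2t^2/\sum_ic_i^2)$.
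* **Kolmogorov's inequality.** If independent centered variables have total variance $\sigma^2$, then with probability at least $3/4$ all their partial sums lie in $[-2\sigma,2\sigma]$.
* **Sampling without replacement** (Hoeffding, 1963). The Chernoff and Hoeffding bounds for independent draws from a finite population also hold for draws without replacement. In particular, the mean of $s$ draws from a population of range $R$ deviates from the population mean by more than $R\sqrt{\lambda/(2s)}$ with probability at most $2e^{-\lambda}$.

### A.2. Proof of Lemma 1

Let $R=\sum_i1/N_i$, $M_1=\max|\Psi'|$ and $M_2=\max|\Psi''|$. The winning fraction in interview $i$ is unbiased and has variance at most $1/(4N_i)$. By Taylor's theorem, the path estimate has bias at most $M_2R/8$.

One outcome in interview $i$ changes the estimate by at most $M_1/N_i$. By bounded differences, with probability at least $1-2e^{-\lambda}$ the estimate is within $M_1\sqrt{R\lambda/2}$ of its mean. For large $C_F$, both terms are at most $\gamma/2$. ∎

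### A.3. Proof of Proposition 2

The claim is trivial for $n<4$. Otherwise split the stream into four intervals, each of length at most $\lceil n/4\rceil\le n/2$. Choose $a$ uniformly. Set $\tilde p_{a,c}=2\epsilon$ for every $c$ outside the interval of $a$, and let all other pairs tie. SST holds if we order $a$ first, then the rest of its interval, then everyone else. The $\epsilon$-maxima are exactly the members of the interval of $a$.

Consider the run in which all pairs tie. It is independent of $a$. In each interval, at most $md$ candidates meet someone from an earlier interval, since every such opponent covers the interval's first position. At most $m$ meet someone from a later interval. So at most $4m(d+1)$ candidates have an opponent outside their own interval.

Couple the actual run with this one. They coincide unless $a$ is one of those candidates. The output of the all-ties run lies in the interval of $a$ with probability at most $1/2$. Hence
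$$\frac34\le\frac{4m(d+1)}n+\frac12 .\qquad∎$$

### A.4. Proof of Theorem 3

*Size.* We have $z_j\ge K_0(d-2)^2z_{j-1}^2$. Hence $z_m\ge(K_0(d-2)^2)^{2^m-1}\ge n$, and every candidate is admitted.

*Buffer and interviews.* When a candidate arrives, at most one candidate is waiting for each active call of level $1,\dots,m$. Each candidate meets at most one parent or predecessor, one successor, and $d-2$ children.

*Correctness.* At each level $j\ge1$, a path from candidate 1 uses fewer than $k_j$ spine interviews, each of length $k_jN$. It also uses at most $m$ parent interviews, each of length $N$. Its sum of reciprocal lengths is therefore at most $2m/N$.

Apply Lemma 1 with $\gamma=\epsilon/2$ and $\lambda=\ln(2n/\delta)$. With probability at least $1-\delta$ all estimates are accurate to $\epsilon/2$, and then the output is an $\epsilon$-maximum.

*Budget.* Charge each level-$j$ spine interview to its earlier participant and the $d-2$ completed combs attached to that participant. These groups have $1+(d-2)z_{j-1}=k_j/K_0$ members, and they are disjoint for fixed $j$. So level $j$ costs at most $K_0Nn$ comparisons. Parent interviews cost at most $Nn$ in all. The total is at most $(mK_0+1)Nn$, and $d-2\ge d/3$. ∎

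### A.5. Proof of Lemma 4

For any adaptive randomized algorithm,
$$P_v(\tau)=\pi(\tau)\prod F(v_{\text{winner}}-v_{\text{loser}}),$$
where the product runs over the comparisons in $\tau$. The factor $\pi(\tau)$ accounts for the algorithm's choices and does not depend on $v$.

Whenever $\Delta\pm u\in[-1,1]$, we have $\ln F(\Delta+u)+\ln F(\Delta-u)\ge2\ln F(\Delta)-\kappa u^2$. Hence
$$P_{v+g}(\tau)P_{v-g}(\tau)\ge e^{-\kappa E_\tau(g)}P_v(\tau)^2.$$
Also $\varphi(\xi+x)\varphi(\xi-x)=e^{-\|x\|^2}\varphi(\xi)^2$. Multiply and take square roots. ∎

### A.6. Proof of Lemma 5

Let $v\equiv1/2$. Call $t$ *neglected* if it is not the output and takes part in at most $L/(8\kappa\epsilon^2)$ comparisons. For such a transcript, $g=2\epsilon\mathbf 1_t$ satisfies $\kappa E_\tau(g)\le L/2$, and the output is wrong for $v+g$. Summing Lemma 4 over these transcripts and applying Cauchy–Schwarz gives
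$$P_v(t\text{ is neglected})\le e^{L/4}\sqrt\delta=\delta^{1/4}\le\tfrac14.$$
So on average at least $3n/4$ candidates are not neglected. Their number is always at most $1+16\kappa\epsilon^2Q/L$. The claim follows since $3n/4-1\ge n/4$. ∎

### A.7. Proof of Lemma 6

Fix a transcript. For $1\le j\le m$, a candidate has *class $j$* if its stay lies in $(r_j,r_{j+1}]$. Let $U_j$ be the set of positions covered by no class-$j$ candidate. Write $W_j(t)$ for the level-$j$ window containing $t$.

We discard four kinds of positions $t$.

**(a)** Position $t$ lies in no window, or $W_m(t)$ contains the output. There are at most $2\ell_m\le n/32$ such positions.

**(b)** For some $0\le j\le m$, $W_j(t)$ contains a candidate with stay greater than $r_{j+1}$, or an opponent of such a candidate. By (1), these candidates and their opponents number at most $(d+1)mn/r_{j+1}\le2mn/(A\ell_j)$. Over all levels we discard at most $2m(m+1)n/A\le n/16$ positions.

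**(c)** For some $1\le j\le m$, more than $32mQ\ell_j/n$ comparisons involve a member of $W_j(t)$. Each comparison touches at most two windows of a level. We discard at most $n/(16m)$ positions per level, and $n/16$ in all.

**(d)** For some $1\le j\le m$, we have $t\in U_j$ and $|U_j\cap W_j(t)|<\ell_j/(4m)$. We discard at most $n/(4m)$ positions per level, and $n/4$ in all.

More than $n/2$ positions remain. Let $t$ be one of them. By (a), none of its windows contains the output. We show that one of them is weak.

*Case 1: $t\in U_j$ for some $j\ge1$.* Let $W=W_j(t)$ and $q=\ell_j/(8m)$, which is an integer. By (d), we can choose $2q$ positions in $U_j\cap W$. Define $g$ by letting $g(s)-g(s-1)$ be $h/q$ at the first $q$ chosen positions, $-h/q$ at the last $q$, and zero elsewhere.

Then $g$ vanishes outside $W$ and satisfies condition 1. Its squared increments sum to $2h^2/q=16mh^2/\ell_j$, which is condition 3.

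For condition 2, consider a comparison between $u$ and $w>u$.

* If the stay of $u$ exceeds $r_{j+1}$, then by (b) both lie outside $W$, and $g(u)=g(w)=0$.
* If $u$ has class $j$, then $(u,w]$ is disjoint from $U_j$, and $g(u)=g(w)$.
* Otherwise $w-u\le r_j$, and $|g(u)-g(w)|\le r_jh/q$.

Only comparisons involving $W$ contribute to the energy. By (c),
$$E_\tau(g)\le\frac{32mQ\ell_j}n\Big(\frac{8mhr_j}{\ell_j}\Big)^2=\frac{2^{11}m^3h^2Q}{nK}\le\frac L{2\kappa}.$$
So $W$ is weak.

*Case 2: $t$ lies in no $U_j$.* Then $t$ is covered by $m$ distinct candidates $u_1,\dots,u_m$, one of each class. All have stay greater than $r_1$. By (b) with $j=0$, none of them meets $t$. Hence $e(u_i)>t$ for all $i$, and they cover $t+1$ as well.

An earlier opponent of $t$ would be an additional candidate covering $t$. If $t$ had a later opponent, $t$ itself would be an additional candidate covering $t+1$. Both contradict (1). So $t$ is never interviewed, and $g=h\mathbf 1_t$ shows that $W_0(t)=\{t\}$ is weak. ∎

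### A.8. Proof of Lemma 7

*The distribution.* For a window $W$ of level $j\ge1$ and $\xi\in\mathbb R^W$, define
$$Z_W(\xi)(t)=\frac{\epsilon}{m\sqrt{\ell_j}}\sum_{s\in W,\ s\le t}\xi_s\quad\text{for }t\in W,$$
and let $Z_W(\xi)$ vanish outside $W$. Let $G_W=\{\xi:\|Z_W(\xi)\|_\infty\le2\epsilon/m\}$. By Kolmogorov's inequality, $G_W$ has standard Gaussian measure at least $3/4$.

Independently for each such window, draw a standard Gaussian $\xi_W$ conditioned on $G_W$. Set
$$v=\tfrac12+\sum_WZ_W(\xi_W).$$
Each position lies in at most $m$ of these windows, so all scores are within $2\epsilon$ of $1/2$.

*The shift.* Fix a window $W$ of level $j\ge1$. Condition on the variables of all other windows, and write $v(\xi)$ for the scores as a function of $\xi=\xi_W$. Let $\mathcal T$ be the finite set of transcripts in which $W$ is weak. For each $\tau\in\mathcal T$, choose a witness $g_\tau$ and put
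$$x_\tau(s)=\frac{m\sqrt{\ell_j}}\epsilon\big(g_\tau(s)-g_\tau(s-1)\big),\qquad s\in W.$$
Then $v(\xi\pm x_\tau)=v(\xi)\pm g_\tau$, and condition 3 gives $\|x_\tau\|^2\le576m^3$. For $\xi\in G_W$, the shifted scores are within $8\epsilon\le1/2$ of $1/2$, so they are valid.

Lemma 4 and Cauchy–Schwarz give
$$\tfrac34\Pr(\mathcal T)\le\sum_{\tau\in\mathcal T}\int_{G_W}\varphi(\xi)P_{v(\xi)}(\tau)\,d\xi\le e^{288m^3+L/4}\sqrt{I_+I_-}.$$
Here, after translating the variable of integration separately for each $\tau$,
$$I_\pm=\int\varphi(\zeta)\sum_{\tau\in\mathcal T:\ \zeta\in G_W\pm x_\tau}P_{v(\zeta)}(\tau)\,d\zeta .$$

The inner sum is a probability, so $I_-\le1$. Now suppose $\zeta\in G_W+x_\tau$. Under $v(\zeta)$ some member of $W$ has score at least $\frac12+4\epsilon$. The output of $\tau$ lies outside $W$ and has score at most $\frac12+2\epsilon$. Thus every transcript in the inner sum of $I_+$ is an error on the fixed instance $v(\zeta)$, and $I_+\le\delta$.

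It follows that $\Pr(\mathcal T)\le\frac43e^{288m^3}\delta^{1/4}$. Averaging over the other windows removes the conditioning.

For a level-0 window $\{t\}$ the witness is $h\mathbf 1_t$. Condition on $v$ and use the form of Lemma 4 without Gaussian factors. The same argument gives the bound $\delta^{1/4}$. ∎

### A.9. Proof of Theorem 8

By Lemma 5, $y=\epsilon^2Q/(nL)\ge1/(64\kappa)$. In particular $Q>0$ and $K=O(m^3y)$.

Suppose $n\ge A\ell_m$, and draw the scores as in Lemma 7. The lengths of all windows sum to at most $(m+1)n\le2mn$. By Lemma 6, the lengths of the weak windows always sum to at least $n/2$. So some window is weak with probability at least $1/(4m)$. Lemma 7 then gives
$$\frac1{4m}\le\frac43e^{288m^3}\delta^{1/4}\le\frac43e^{-12m^3},$$
which is false for every $m\ge1$.

Therefore $n<A(KA^2d^2)^{2^m-1}$. This gives $n^{\alpha_m}<KA^3d^2=O(m^9d^2y)$. Combining it with $y\ge1/(64\kappa)$ proves the theorem. ∎

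### A.10. Proof of Corollary 9

Let $m_0=\lceil\log_2\log_2n\rceil+1$. Then $n^{\alpha_{m_0}}\le2$, and Theorem 3 gives budget $O(m_0^2\,n\ln n/\epsilon^2)$. For large $n$ this is below $n(\ln n)^p/\epsilon^2$.

Conversely, suppose a buffer of size $m\le m_0$ suffices. For large $n$ we have $1/n\le e^{-1200m^3}$, so Theorem 8 gives $n^{\alpha_m}\le(\ln n)^{O(1)}$. Hence $2^m=\Omega(\ln n/\ln\ln n)$. ∎

## B. Random Order

### B.1. Proof of Lemma 10

Suppose $a<a'$ and a path with at most $D$ edges joins the stars. Every position in $(a,a']$ is covered by a vertex of this path. Since $m=1$, it is covered by nobody else.

Let $c\in(a,a')$ have an interview. If its opponent is earlier, that opponent covers $c$ and so lies on the path. If its opponent is later, then $c$ covers $c+1$ and lies on the path itself. Thus every interviewed candidate in $(a,a']$ is adjacent to a path vertex. There are at most $d(D+1)$ such candidates.

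Couple the run with the run in which the star at $a'$ was not planted. The two agree until the first interview of $a'$ begins. At most two candidates are ever present, so this is the first interview held after $a'$ arrives.

In the second run, list the interviewed candidates later than $a$ in the order of their first interviews, breaking ties by index. By the above, $a'$ is among the first $d(D+1)$ entries. Given $a$, this list is independent of $a'$, which is uniform on $n-1$ positions. The event therefore has probability at most $d(D+1)/(n-1)$. The case $a'<a$ is symmetric. ∎

### B.2. Proof of Proposition 11

Let all ordinary candidates tie with each other. Let each star beat every ordinary candidate with $\tilde p=2\epsilon$, and let $\tilde p_{a,a'}=2\epsilon$. SST holds, and $a$ is the only $\epsilon$-maximum.

If the stars do not meet in a transcript, its probability is unchanged when they exchange positions. Its output is right for at most one of the two arrangements. By Lemma 10 with $D=1$,
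$$\frac14\ge\frac12\Big(1-\frac{4d}{n-1}\Big).\qquad∎$$

### B.3. Proof of Theorem 12

Let $\sigma=1/\big(8\sqrt{2\ln(200n)}\big)$, and choose $c$ so that the hypothesis implies $\epsilon\le\sigma/(10\sqrt n)$. Given $(a,a')$, a vector $\xi\in\mathbb R^{n-2}$ and $\theta\in\{-1,0,1\}$, define scores $v(\xi,\theta)$ by
$$v_a=\tfrac34+\theta\epsilon,\qquad v_{a'}=\tfrac34-\theta\epsilon,\qquad v_t=\tfrac14+\sigma\xi_t\quad(t\ne a,a').$$
Let $G=\{\sigma\|\xi\|_\infty\le1/8\}$ and $G'=\{\sigma\|\xi\|_\infty\le1/4\}$. By a union bound, $G$ has standard Gaussian measure at least $0.99$.

Put $D=\lfloor(n-1)/(200d)\rfloor$. Then $D\ge1$ and $D=\Omega(n/d)$. Call $(a,a',\tau)$ *far* if the stars are at distance at least $D$ in $\tau$, possibly infinite. Taking $\theta=0$ and a Gaussian $\xi$ conditioned on $G$ gives a two-star instance. By Lemma 10, applied to distance $D-1$,
$$\frac1{n(n-1)}\sum_{\text{far }(a,a',\tau)}\int_G\varphi(\xi)P_{v(\xi,0)}(\tau)\,d\xi\ge0.99^2>0.98.\tag{2}$$

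For a far triple, define
$$g(t)=\epsilon\Big(1-\frac{2\min(\operatorname{dist}(a,t),D)}D\Big),$$
and let $x$ be the restriction of $g/\sigma$ to the ordinary candidates. Then $g(a)=\epsilon$ and $g(a')=-\epsilon$, so $v(\xi,0)\pm g=v(\xi\pm x,\pm1)$. Moreover
$$E_\tau(g)\le\frac{4\epsilon^2Q}{D^2},\qquad\|x\|^2\le\frac{n\epsilon^2}{\sigma^2}\le0.01,\qquad G\pm x\subseteq G'.$$

Define two measures, each of total mass at most one, by
$$\mu_\pm(a,a',\tau)=\frac1{n(n-1)}\int_{G'}\varphi(\zeta)P_{v(\zeta,\pm1)}(\tau)\,d\zeta .$$
Applying Lemma 4 and Cauchy–Schwarz to each integral in (2) gives
$$0.98\le e^{0.005+2\kappa\epsilon^2Q/D^2}\sum_{a,a',\tau}\sqrt{\mu_+\mu_-}.$$

Under each measure the scores are exchangeable. The only $\epsilon$-maximum is $a$ under $\mu_+$ and $a'$ under $\mu_-$. Hence $\delta_+=\mu_+(\text{output}\ne a)$ and $\delta_-=\mu_-(\text{output}=a)$ are both at most $\delta$. Split the sum according to whether the output is $a$, and apply Cauchy–Schwarz again:
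$$\sum\sqrt{\mu_+\mu_-}\le\sqrt{(1-\delta_+)\delta_-}+\sqrt{\delta_+(1-\delta_-)}\le2\sqrt{\delta(1-\delta)}.$$
The last step holds because the middle expression equals $\sin(\arcsin\sqrt{\delta_+}+\arcsin\sqrt{\delta_-})$, which increases in both arguments on $[0,1/4]$.

Therefore
$$\frac{2\kappa\epsilon^2Q}{D^2}\ge\ln\frac{0.97}{2\sqrt{\delta(1-\delta)}}.$$
The right side is positive and continuous on $(0,1/4]$, and is asymptotic to $\frac12\ln\frac1\delta$ as $\delta\to0$. So it is $\Omega(\ln\frac1\delta)$. ∎

### B.4. Proof of Lemma 13

(i) The candidates in $I$ are a uniform sample without replacement. If the rank is too small, at least $j$ of them have rank below $0.8jn/|I|$, while the expected number is at most $0.8j$.

If the rank is too large, then $1.25jn/|I|<n$, and fewer than $j$ of them have rank at most $1.25jn/|I|$. The expected number is at least $1.25j-1$. By the Chernoff bound each event has probability $e^{-\Omega(j)}$, which is at most $e^{-\lambda}$ for large $C_1$.

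(ii) Condition on the unordered collection of the blocks' contents. This fixes the multiset of the $X_i$, and the blocks appear in uniformly random order. So $\bar X_S$ is a mean of at least $H$ draws without replacement. Hoeffding's bound applies, and $\sqrt{\lambda/(2H)}=1/\sqrt{20b}$. ∎

### B.5. Proof of Theorem 14

When $t$ arrives, only $t-1$ and the latest selected candidate need to be waiting. Each candidate has at most two path interviews and two spine interviews. So CALIBRATE is a $(2,4)$-algorithm.

Step 1 costs $O(n_0^2\lambda/\epsilon^2)=O(n\lambda^3/\epsilon^2)$. If $n\le n_0$, Lemma 1 and a union bound prove correctness. Assume $n>n_0$. We analyze the algorithm without its budget cap, and show that with probability at least $1-\delta$ it succeeds within the stated budget.

**Good events.** Assume Lemma 13(i) for all $I$ and $j$, and Lemma 13(ii) for all possible values of $b$ and all segments. Assume also that every subpath of Step 1 has error at most $\gamma$. Two further families of path events are added below. In all there are at most $5n^3$ events. Each fails with probability at most $2e^{-\lambda}$, conditionally on the earlier ones in the case of the two added families. The total failure probability is thus at most $\delta$.

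**The choice of $b$.** Let $y_\beta$ be the $(n_0/\beta)$-th largest score among the first $n_0$ candidates. Then $|\hat y_\beta-(y_\beta-v_1)|\le\gamma$. By Step 2,
$$y_{9b}-y_b\le\epsilon\sqrt b+2\gamma\le1.1\epsilon\sqrt b\qquad\text{if }b<b^*,\tag{3}$$
$$y_b-y_{b/9}>\tfrac13\epsilon\sqrt b-2\gamma\ge0.3\epsilon\sqrt b\qquad\text{if }b>1.\tag{4}$$
Since scores lie in $[0,1]$, (4) shows that $\gamma\sqrt b\le1$.

The lengths of the path interviews in Step 3 are fixed once Step 2 ends. By Lemma 1, we may assume that every run of at most $B$ consecutive such interviews has error at most $\gamma\sqrt b$. A path used in Step 3 may also contain a subpath of Step 1. So every estimate in Step 3 has error at most $2\gamma\sqrt b$.

**Who is selected.** For $t>n_0$, let $T_t$ be the $2k$-th largest score among the $B$ preceding candidates. By the accuracy just established, $t$ is selected if $v_t\ge T_t$. It is not selected if $v_t<T_t-0.2\epsilon\sqrt b$.

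Lemma 13(i) gives the following ranks.

| Score | Rank, in units of $n/b$ |
|---|---|
| $y_{9b}$, if $b<b^*$ | at most $0.14$ |
| $X_i$ | $0.2$ to $0.3125$ |
| $T_t$ | $0.4$ to $0.625$ |
| $y_b$ | $0.8$ to $1.25$ |
| $y_{b/9}$, if $b>1$ | at most $11.25$ |

Hence $y_b\le T_t\le X_i$ for all $t$ and $i$. The top $k$ candidates of every block are therefore selected, and so is the best candidate overall.

If $b>1$, then by (4) every candidate selected in Step 3 has score at least $y_b-0.2\epsilon\sqrt b>y_{b/9}$. Its rank is therefore below $11.25n/b$. If an interval $I$ contains $j\ge k$ such candidates, Lemma 13(i) gives $0.8jn/|I|\le11.25n/b$. Consequently,
$$\text{an interval $I$ with $|I|\ge B$ contains at most $15|I|/b$ candidates selected in Step 3.}\tag{5}$$
For $b=1$, (5) is trivial.

**Correctness.** A segment has fewer than $2HB$ candidates. By (5), at most $120kH$ of them are selected in Step 3.

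The spine outcomes of Step 3 do not affect the schedule, so we may condition on everything else and apply Lemma 1. We may thus assume that every run of at most $120kH$ consecutive such interviews has error at most $\gamma$. Allowing for a subpath of Step 1, every spine estimate within a segment has error at most $2\gamma$.

The $k$-th largest selected score in block $i$ is $X_i$. So for a selected $c$ in segment $S$, the average computed in Step 4 is within $2\gamma$ of $\bar X_S-v_c$.

We claim that $|\bar X_S-\bar X_{S'}|\le\epsilon/2$ for any two segments. This is trivial when there is only one. That includes the case $b=b^*$, where there are at most $n/b^*\le b^*<2H$ blocks. Otherwise $b<b^*$, and all $X_i$ lie in $[y_b,y_{9b}]$. Then (3) and Lemma 13(ii) give $|\bar X_S-\bar X|\le1.1\epsilon/\sqrt{20}<\epsilon/4$, which proves the claim.

The score of the output is therefore within $4\gamma+\epsilon/2<\epsilon$ of the best score.

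**Budget.** The path interviews of Step 3 cost at most $n\,N(B,\gamma\sqrt b)=O(n\lambda^2/\epsilon^2)$. By (5), the spine interviews cost at most
$$\frac{15n}b\,N(120kH,\gamma)=O\Big(\frac{n\lambda^3}{\epsilon^2}\Big).$$
Together with Step 1, and since $\lambda=O(\ln\frac n\delta)$, this is the stated budget. ∎
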